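\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathcal L}
\newcommand{\DD}{\mathcal D}
\newcommand{\TT}{\mathcal T}

\title{Minimax Transportation across Many Studies\\ with Unequal Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transporting a causal effect often requires several studies, each recording a different subset of the covariates. The target mean is then an integral of a product of functions learned from separate samples. We determine its minimax rate, up to logarithmic factors, for any number of equally sized studies, any pattern of shared covariates, and a separate H\"older exponent for each function. The design density of a study may be unknown, provided it is at least as smooth as the function that study supplies. The rate exponent is the smallest value of finitely many explicit linear programs. They come from two shapes only: a star of overlapping functions, and a star with one extra edge. Whether the exponent equals $1/2$ is decided by pairs. Below that threshold, interactions among arbitrarily many studies can set the rate, and they can nearly square the required sample size. The estimator is a higher-order U-statistic whose kernel is compressed by nested projections. The lower bound comes from a sparse system of noisy parity equations.
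\end{abstract}

\section{Introduction}

An effect measured in one population carries over to another only after adjustment for the effect modifiers whose distributions differ \cite{dahabreh}. Often no sample from the target population contains them all. In the nutrition study of Zeng, Kennedy, Bodnar and Naimi \cite{zeng}, for example, body mass index is available in the source cohort but not in the target data. One remedy is to bring in further studies, each supplying the conditional distribution of some covariates given others. It is then important to know how the pattern of mismatch limits the accuracy of the transported effect.

Identification in such problems is well developed \cite{bareinboim}, and so is first-order efficiency theory \cite{li,graham}. Less is known when the nuisance functions are too rough for first-order methods. Quadratic functionals have the classical rate $n^{-1/2}+n^{-4s/(4s+d)}$ \cite{bickel,birge}. The same rate holds for the integrated cube of one density \cite{kerkyacharian}, and for missing-data means under a sufficiently smooth design \cite{robins08,robins09}. Zeng et al.\ \cite{zeng} establish it as a lower bound for transportation when source and target record identical covariates, and give conditions under which a quadratic estimator attains it. They point out that mismatch leads to cubic functionals, and they leave minimax theory under mismatch, and the use of several sources, for future work. We know of no published minimax rate for a general pattern of overlaps.

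In this work we find that rate, with unrelated smoothness exponents for the different functions. Unequal smoothness is the usual situation, since a regression may be smooth while covariate densities are rough. It also changes the nature of the answer: for every $m$ there are problems whose rate is set by an interaction among all $m$ studies. Even so, only two kinds of interaction ever matter. The reason is that two functions can obstruct each other only by using more than half of a common smoothness budget. Any two obstructing pairs must therefore intersect.

Sections~\ref{sec:prelim} and~\ref{sec:id} describe the data and the estimand. Section~\ref{sec:rates} states the minimax rate and its consequences, Section~\ref{sec:est} describes the estimator, and Section~\ref{sec:disc} discusses limitations. Proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Data Structure}

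Let $X\in[0,1]^d$ be the covariates, and suppose there are $m\ge2$ independent studies. Partition $\{1,\dots,d\}$ into nonempty blocks $O_1,\dots,O_{m-1}$ and put $O_m=\emptyset$. Study $j$ has a set of conditioning variables $P_j\subseteq O_1\cup\dots\cup O_{j-1}$ and records the covariates in $E_j=O_j\cup P_j$.

For $j<m$ we observe $n$ independent copies of $X_{E_j}$. Study $m$ is the arm $A=a$ of the source study. It gives $n$ independent copies of $(X_{E_m},Y)$, with $Y\in[0,1]$. We assume that every coordinate lies in some $P_j$, since any other coordinate can be integrated out. Thus every coordinate lies in at least two of the sets $E_j$.

\subsection{Effects of Interest}

The estimand is the mean $\theta_a$ of the potential outcome $Y^a$ in the target population. Our results extend to $\theta_1-\theta_0$: the upper bounds add, and the lower bound holds with the other arm fixed.

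\subsection{Nuisance Functions \& Other Notation}

For $j<m$ let $f_j$ be the conditional density of $X_{O_j}$ given $X_{P_j}$ in study $j$. Let $f_m=\E(Y\mid X_{E_m})$. The design density $g_j$ is the density of $X_{P_j}$ in study $j$. If $P_j=\emptyset$, then $g_j=1$ is known.

Fix $C_0\ge2$. The class $\mathcal H(s)$ contains the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $C_0$, the highest ones being H\"older of order $s-\lceil s\rceil+1$ with constant $C_0$. The model $\mathcal P$ requires that
\begin{itemize}
\item $f_j\in\mathcal H(s_j)$, for arbitrary given $s_1,\dots,s_m>0$;
\item $1/C_0\le g_j\le C_0$, and each $g_j$ is either known, or unknown and in $\mathcal H(\gamma_j)$ with $\gamma_j\ge s_j$.
\end{itemize}
Constants $C$ depend only on the sets, the exponents and $C_0$. We write $\lesssim$ for inequality up to such a constant, and $\lessapprox$ when a fixed power of $\log n$ is also allowed. Integrals and $L_2$ norms $\|\cdot\|$ use the uniform probability measure.

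\section{Identification}\label{sec:id}

\begin{assumption}
The target covariate density is $\prod_{j<m}f_j$.
\end{assumption}
\begin{assumption}
In the target population, $\E(Y^a\mid X)=f_m(X_{E_m})$.
\end{assumption}

The first assumption says that the target follows a Bayesian network and that each study shares one conditional distribution with it. The second follows from consistency, positivity and unconfoundedness in the source, together with exchangeability of the populations given $X_{E_m}$ and irrelevance of the other covariates. By iterated expectation,
\begin{equation}\label{eq:theta}
\theta_a=\int_{[0,1]^d}\prod_{j=1}^m f_j(x_{E_j})\,dx .
\end{equation}

The case $m=2$ with a uniform design is the two-sample version of the minimax problem in \cite{zeng}. Their mismatch formula has $m=3$ and $E_1\subset E_2=E_3$, although they express it through propensity scores and an iterated regression. Formula \eqref{eq:theta} also allows sets that are not nested.

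\section{Minimax Rates}\label{sec:rates}

\subsection{The Minimax Exponent}

Form a list of \emph{factors}. It contains the pairs $(E_j,s_j)$ for $j\le m$, and three copies of $(P_j,\gamma_j)$ for each unknown design. We denote every member of the list by $(E_j,s_j)$. Give each factor a level $\ell_j\ge0$, and define
\[
\nu_j=1-2s_j\ell_j,\quad
b_{jk}=|E_j\cap E_k|\min(\ell_j,\ell_k),\quad
b_{hik}=|E_h\cap E_i\cap E_k|\min(\ell_h,\ell_i,\ell_k).
\]
At resolution $n^{-\ell_j}$, factor $j$ can carry a perturbation of height $n^{-s_j\ell_j}$. Its sample is then worth about $n^{\nu_j}$ noiseless readings of the perturbation. Factors $j$ and $k$ share $n^{b_{jk}}$ cells.

A \emph{star} consists of a hub $h$ and a possibly empty set $\LL$ of other factors. It imposes the inequality
\begin{equation}\label{eq:star}
\sum_{j\in\LL}(b_{hj}-\nu_j)\ge\nu_h .
\end{equation}
A \emph{braced star} has two further factors $i,k$, joined to the hub and to each other. It imposes
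\begin{gather}
\sum_{j\in\LL\cup\{i,k\}}(b_{hj}-\nu_j)+b_{ik}-b_{hik}\ge\nu_h,\label{eq:brace}\\
b_{hi}+b_{hk}\ge2\nu_h,\qquad b_{hi}+b_{ik}\ge2\nu_i,\qquad b_{hk}+b_{ik}\ge2\nu_k.\label{eq:side}
\end{gather}
Informally, \eqref{eq:star} and \eqref{eq:brace} say that the readings rarely fit together into a reading of the whole product. The conditions \eqref{eq:side} say that no factor in the triangle can learn its shared structure alone. Call $\sum_js_j\ell_j$ the \emph{cost} of $\ell$, and set
\begin{equation}\label{eq:alpha}
\alpha=\min\Big\{\sum_j s_j\ell_j:\ \ell\ge0\text{ satisfies the conditions of some star or braced star}\Big\}.
\end{equation}
Once the order of the levels is fixed, each system is linear. Hence $\alpha$ is the least value of finitely many linear programs. A star without leaves shows that $\alpha\le1/2$.

\begin{theorem}[Minimax rate]\label{thm:main}
For every pattern of covariates and all smoothness exponents as above,
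\[
n^{-\alpha}\ \lesssim\ \inf_{\hat\theta}\sup_{\PP\in\mathcal P}\big\{\E(\hat\theta-\theta_a)^2\big\}^{1/2}\ \lessapprox\ n^{-\alpha}.
\]
\end{theorem}

\subsection{Interactions of Every Order}

Let $\kappa$ be the largest of the ratios $|E_j\cap E_k|/(s_j+s_k)$ over distinct studies and $|P_j|/(s_j+\gamma_j)$ over unknown designs. When $\kappa>2$, the theory of quadratic functionals suggests the exponent $2/(\kappa+2)$.

\begin{corollary}\label{cor:pair}
We have $\alpha=1/2$ if and only if $\kappa\le2$. If $\kappa>2$, then $1/\kappa\le\alpha\le2/(\kappa+2)$.
\end{corollary}

The next example shows that neither bound can be improved.

\begin{corollary}\label{cor:surveys}
Suppose the covariates form $q$ independent blocks of dimension $D$, and each block has an $s$-smooth density observed in its own survey. Let the outcome regression be a $\beta$-smooth function of all blocks, with known design. Then
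\[
\alpha=\min_{r=0,\dots,q}\frac{(r+1)(\beta+rs)}{rD+2(\beta+rs)} .
\]
If $\beta<D/2$ and $s$ is small enough, the minimum is attained only at $r=q$.
\end{corollary}

In this example the rate is polynomially slower than that of every subproblem with fewer surveys. So no formula involving a bounded number of studies at a time can give the minimax rate. As $s\to0$ and then $q\to\infty$, the exponent tends to $\beta/D$, while the hardest pair gives $2\beta/(D+2\beta)$. For small $\beta/D$, the sample size needed for a given accuracy is nearly squared.

Braces are needed too. Let a target survey record $(U,V)$, a bridging study supply $W$ given $U$, and the source record $(V,W,Y)$. Take known designs, blocks of dimension $D$, and all smoothness exponents equal to $s<D/4$. The common level $1/(2s+D)$ satisfies a braced star at cost $3s/(2s+D)$. This is below the costs $1/2$, $4s/(4s+D)$ and $9s/(6s+2D)$ of the stars.

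\section{Higher-Order Estimation}\label{sec:est}

A wavelet expansion reduces \eqref{eq:theta} to polylogarithmically many discrete problems. In each of them, factor $j$ has an integer level $L_j=\ell_j\log_2n$. Let $B_j$ be the set consisting of the first $L_j$ binary digits of each coordinate in $E_j$, so that $2^{|B_j\cap B_k|}=n^{b_{jk}}$. An \emph{array} $F_j$ is a function of the digits in $B_j$ with $|F_j|\le1$.

Put $N_j=n^{\nu_j}$. Independently for each $j$, we observe $n$ independent copies of a pair $(J,W)$, where $J\in\{0,1\}^{B_j}$ and, for all cells $y$ and functions $\phi$,
\begin{equation}\label{eq:array}
\PP(J=y)\le C2^{-|B_j|},\qquad W^2\le Cn/N_j,\qquad \E\{W\phi(J)\}=\int F_j\phi .
\end{equation}
The histogram $\hat F_j(y)=2^{|B_j|}n^{-1}\sum_{r}W_r1(J_r=y)$ is unbiased for $F_j$.

\begin{theorem}[Estimation of a product of arrays]\label{thm:array}
Take any list of factors, with exponent $\alpha$ defined by \eqref{eq:alpha}, and levels of cost $t\le\alpha$. For each known function $K$ with $|K|\le1$, there is an estimator of $\Psi=\int K\prod_jF_j$ such that, uniformly under \eqref{eq:array},
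\[
\E(\hat\Psi-\Psi)^2\lessapprox n^{-2(\alpha-t)} .
\]
\end{theorem}

The estimator first substitutes estimates for all arrays that can be learned in a cut norm \cite{frieze}. If more than three arrays remain, they form a hub and its leaves. The leaves may still overlap one another arbitrarily, which makes the usual U-statistic too variable. We therefore multiply the leaves together one at a time and apply a low-rank projection between multiplications, as in tensor-train rounding \cite{oseledets}. Each operation is an $L_2$ contraction, so the powers of $n$ lost do not accumulate with the number of leaves.

The difficulty is to choose the projections when the leaves cannot be estimated. We take them from posterior second moments under an arbitrary prior and then use the minimax theorem. The bias analysis adapts the random conditioning argument of \cite{montanari,raghavendra} and Maurey's sampling method \cite{pisier}. Its sample size requirement parallels that for subspace recovery in unbalanced matrices \cite{sun}.

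\section{Discussions}\label{sec:disc}

Theorem~\ref{thm:main} turns the difficulty of a transport formula into a finite calculation. It shows that the parametric threshold can be checked pair by pair, while the rate below it cannot.

Several questions remain. The upper bound carries logarithmic factors, even when $\alpha=1/2$. The estimator uses the smoothness exponents and is obtained from a minimax theorem, so we make no claim about fast computation. Designs with $\gamma_j<s_j$ are not covered. Finally, the proof needs sample sizes of the same order. With polynomially different sizes, obstructing pairs need not intersect, and other shapes may appear.

\appendix
\section*{Appendix}

\section{Background}

\subsection{Variance and Information Bounds}

\begin{lemma}\label{lem:var}
Assume \eqref{eq:array}, with arbitrary digit sets $B_j$. For a set $A$ of factors and a fixed function $G$, put $U=\bigcup_{j\in A}B_j$. Then
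\[
\E\Big\{\int G\prod_{j\in A}(\hat F_j-F_j)\Big\}^2\lesssim\|G\|^2\,2^{\sum_A|B_j|-|U|}\prod_{j\in A}N_j^{-1}.
\]
\end{lemma}
\begin{proof}
The integral is the completely degenerate part of a multi-sample U-statistic. Its second moment is at most $n^{-|A|}$ times that of the kernel. The kernel vanishes unless the observed cells are restrictions of one $y\in\{0,1\}^U$. In that case it equals $2^{\sum|B_j|-|U|}\E(G\mid y)\prod W_j$. Each $y$ occurs with probability $\lesssim2^{-\sum|B_j|}$. Sum over $y$ and apply Jensen's inequality.
\end{proof}

\begin{lemma}[\cite{polyanskiy}]\label{lem:erase}
Let $\xi,\zeta_1,\dots,\zeta_M$ be jointly distributed signs. Pass each $\zeta_r$ through an independent symmetric channel whose output is a sign with mean $\lambda_r\zeta_r$. The outputs carry no more mutual information about $\xi$ than an experiment that reveals each $\zeta_r$ independently with probability $\lambda_r^2$.
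\end{lemma}
This follows by replacing the channels one at a time, since each contracts conditional mutual information by the factor $\lambda_r^2$ \cite{ahlswede}.

\subsection{Structure of the Linear Programs}

The next two lemmas hold for any list of factors. For levels of cost at most $\alpha$, write
\[
z_j=s_j\ell_j/\alpha,\qquad z=\sum_jz_j\le1,\qquad \Delta=1-z,\qquad \nu_j^*=\nu_j-\Delta=z-2\alpha z_j .
\]
Call $k\ne j$ a \emph{partner} of $j$ if $b_{jk}\ge\nu_j^*$ and $b_{jk}>0$.

\begin{lemma}\label{lem:scale}
\begin{enumerate}
\item[(a)] Replace $\nu$ by $\nu^*$ and $\ge$ by $\le$ in \eqref{eq:star}--\eqref{eq:side}. Then the inequality of every star holds, and so does at least one of the four inequalities of every braced star.
\item[(b)] $b_{jk}\le2(1-\alpha)(z_j+z_k)$.
\item[(c)] Suppose each member of a set of at least four factors has a partner, or is a partner, within the set. Then one member belongs to all partnerships within the set, and it has the strictly largest $z_j$ in the set.
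\end{enumerate}
\end{lemma}
\begin{proof}
For $z'>z$, the vector $\ell/z'$ costs less than $\alpha$ and so violates every system. Multiplying by $z'$ and letting $z'\downarrow z$ gives (a). For (b), set all levels except $\ell_j,\ell_k$ to zero and apply (a) to the star with one leaf.

If $k$ is a partner of $j$, then (b) gives $2(z_j+z_k)\ge z+2\alpha z_k>z$. Hence no two partnerships are disjoint. Pairwise intersecting edges that cover at least four vertices have a common vertex $h$. Given another member $j$, choose two more, $i$ and $k$. Then
\[
2z_h+z_i+z_k>z\ge z_h+z_i+z_k+z_j,
\]
so $z_h>z_j$.
\end{proof}

\begin{lemma}\label{lem:min}
If $\alpha<1/2$, the minimum in \eqref{eq:alpha} is attained by a star or braced star with the following properties: $b_{jk}>0$ on every edge, $b_{hj}\ge\nu_h$ for all $j\in\LL$, and at most three of its factors have the same set $E_j$. In particular, listing more than three copies of a design does not change $\alpha$.
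\end{lemma}
\begin{proof}
Among the minimizers choose a star if possible, and then choose $\LL$ as small as possible. Here $\Delta=0$ and every $\nu_j>0$. For $j\in\LL$ we have $b_{hj}>\nu_j$, since otherwise $j$ could be deleted.

Suppose at most three factors are involved. A star with one leaf clearly has the stated properties. For two leaves $j,k$, Lemma~\ref{lem:scale}(b) gives $b_{hk}\le2-2\alpha\le\nu_j+\nu_k$, so \eqref{eq:star} implies $b_{hj}\ge\nu_h$. In a triangle no overlap vanishes, since \eqref{eq:brace} would then be the inequality of a star.

Suppose at least four factors are involved. The hub is a partner of each $j\in\LL$. By \eqref{eq:side}, each member of the triangle, if there is one, has a partner in the triangle. So the common member in Lemma~\ref{lem:scale}(c) is $h$, and $b_{hj}\ge\nu_j>\nu_h$ for every other factor $j$ involved. A brace has $b_{ik}>0$, since otherwise we again have a star. Finally, if two factors $j,k$ other than the hub had $E_j=E_k$ and $\ell_j\le\ell_k$, then $b_{jk}\ge b_{hj}$. This would be a partnership without $h$.
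\end{proof}

\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}

If $\alpha=1/2$, compare two constant Bernoulli regressions at distance of order $n^{-1/2}$. Otherwise take the graph from Lemma~\ref{lem:min}, and let $\TT$ be its set of factors.

\paragraph{Construction.}
Put $L_j=\lceil\ell_j\log_2n\rceil$ for $j\in\TT$ and $L_j=0$ otherwise. Let $a_j=\epsilon2^{-s_jL_j}$ for a small constant $\epsilon$.

Write each coordinate as $x_c=(r_c+\tilde x_c)/(3\cdot2^{4m})$, with $r_c$ an integer and $\tilde x_c\in[0,1)$. Under Lebesgue measure, $r_c$ encodes $4m$ fair signs and a variable $\chi_c$ that equals $2$ with probability $1/3$ and $-1$ otherwise. These are independent of one another and of $\tilde x_c$. Note that $\E\chi_c=0$ and $\E\chi_c^r>0$ for $r\ge2$. For each edge $e=\{j,k\}$, reserve a separate sign $\tau_e$ from a coordinate in $E_j\cap E_k$.

In this proof $B_j$ refers to the digits of $\tilde x$. Let $u_e$ be a uniformly random sign function of the digits in $B_j\cap B_k$, and let $\xi$ be a fair sign, all independent. Let $\psi:[0,1]\to[0,1]$ be smooth, compactly supported in $(0,1)$, and equal to one outside a set of measure $1/(8m)$. Define
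\[
\zeta_j=\xi^{1(j=h)}\prod_{e\ni j}u_e,\qquad
\delta_j=a_j\zeta_j\prod_{e\ni j}\tau_e\prod_{c\in E_j}\chi_c\,\psi(2^{L_j}\tilde x_c\bmod1).
\]
If $g_j$ is known, set $f_j=1+\delta_j$. Otherwise set $g_j=1+\sum_l\delta_l$, summing over its copies in $\TT$, and $f_j=1+\delta_j/g_j$. In either case halve $f_m$ and take $Y$ Bernoulli.

Each $\delta_j$ has H\"older norm $O(\epsilon)$ and integrates to zero in each of its coordinates. Since $\gamma_j\ge s_j$, these laws belong to $\mathcal P$.

\paragraph{Separation.}
Expand \eqref{eq:theta} as a power series in the $\delta_j$. The graph is connected, so the signs $\tau_e$ make a monomial integrate to zero unless all exponents in $\TT$ have the same parity. As $\prod_{\TT}\zeta_j=\xi$, it follows that $\theta_a=\theta'+\xi\theta''$ with $\theta',\theta''$ deterministic.

The monomials in which all exponents in $\TT$ equal one contribute to $\theta''$ with a common sign. The one containing all of $\delta_1,\dots,\delta_m$ has size $\gtrsim\epsilon^m\prod_{\TT}a_j$, because each coordinate occurs in it at least twice. Higher odd exponents contribute $o(\prod_{\TT}a_j)$. Hence $|\theta''|\gtrsim n^{-\alpha}$ for fixed $\epsilon$.

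\paragraph{Reduction to parity equations.}
By mixing, the data can be generated from independent samples of size $n$, one for each $j\in\TT$. Sample $j$ has density $1+4\delta_j$ relative to a known law. For the outcome factor, this density is $1+4(2Y-1)\delta_m$.

The cell $J\in\{0,1\}^{B_j}$ of such an observation has a law free of the random signs. Given $J$, the relative density is $1+\zeta_j(J)\varphi$, where $\varphi$ is known and centered and $|\varphi|\le Ca_j$. It can be generated from a sign $\zeta'$ with mean $Ca_j\zeta_j(J)$, by sampling from $1+\zeta'\varphi/(Ca_j)$.

By Lemma~\ref{lem:erase}, we may instead reveal $\zeta_j(J)$ with probability $C^2a_j^2$. Call a revealed observation a \emph{reading}. The expected number of tuples of distinct readings at prescribed cells is at most the product of the intensities $C\epsilon^2n^{\nu_j}2^{-|B_j|}$.

By linear algebra over $\mathbb F_2$, the readings are independent of $\xi$ unless some of them multiply identically to $\xi$. Such a \emph{certificate} contains an odd number of hub readings and uses every value of every $u_e$ an even number of times. We show that a certificate exists with probability $O(\epsilon^2)$.

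\paragraph{The form of a certificate.}
For a star, call each hub reading in the certificate a block. For a braced star, view a reading of $h$, $i$ or $k$ as an edge between the two arguments of $u_{hi},u_{hk},u_{ik}$ that it uses. These edges have even degrees, so they split into edge-disjoint cycles, which we call blocks. A cycle with an odd number of hub readings also has odd numbers of readings of $i$ and of $k$.

Link two blocks if they contain hub readings that agree on $B_h\cap B_j$ for some $j\in\LL$. Some connected component has an odd number of hub readings. For each $j\in\LL$, some value on $B_h\cap B_j$ occurs an odd number of times in this component. That value occurs in no other component, so a reading of $j$ must match it.

Thus there is a tree of disjoint blocks whose root has an odd number of hub readings, and in which every $j\in\LL$ matches some hub reading.

\paragraph{Counting.}
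The shape of such a tree with $p$ readings is encoded by a rooted plane tree on $p$ nodes with boundedly many labels. There are at most $C^p$ shapes. Given the tree, the matches have probability at most $\prod_{j\in\LL}(Cp\epsilon^2n^{\nu_j-b_{hj}})$.

For a star, the root contributes $C\epsilon^2n^{\nu_h}$ to the expected count. Each further block contributes $C\epsilon^2n^{\nu_h-b_{hj}}\le C\epsilon^2$.

For a braced star, put $\lambda_h=C\epsilon^2n^{\nu_h-(b_{hi}+b_{hk})/2}$ and define $\lambda_i,\lambda_k$ in the same way. All three are at most $C\epsilon^2$ by \eqref{eq:side}. The readings of a cycle agree on $B_h\cap B_i\cap B_k$. Summing over that common value and over the vertices shows that a cycle of given shape contributes at most $n^{b_{hik}}\prod\lambda$, with one $\lambda$ for each reading. The root contains all three factors.

Attaching a further cycle prescribes one of its hub readings on $B_h\cap B_j$. Our intensity bounds are invariant under flips of digits, so this multiplies its contribution by $Cn^{-b_{hj}}$. Since
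\[
n^{b_{hik}-b_{hj}}\lambda_h\le C\epsilon^2n^{\nu_h-b_{hj}}\le C\epsilon^2,
\]
an attached cycle contributes at most $C\epsilon^2$ per reading.

In both cases the remaining power of $n$, from the root and the matches, is nonpositive by \eqref{eq:star} or \eqref{eq:brace}. A certificate therefore has probability at most $\sum_{p\ge1}p^{4m}(C\epsilon^2)^p=O(\epsilon^2)$. So the data carry information $O(\epsilon^2)$ about $\xi$. For small $\epsilon$, Pinsker's inequality puts the two mixtures within total variation $1/2$. Le Cam's two-point bound gives risk $\gtrsim|\theta''|\gtrsim n^{-\alpha}$. \qed

\section{Proof of Theorem~\ref{thm:array}}

Use the notation of Lemma~\ref{lem:scale}. Put $\rho=2(\alpha-t)=2\alpha\Delta$ and $R=n^\rho$. Then $\rho\le\Delta$ and $\rho\le\nu_j$ for all $j$. We must achieve mean squared error $\lessapprox1/R$.

Suppose first that $2(1-\alpha)z\le1$, and use $\int K\prod\hat F_j$. By Lemma~\ref{lem:scale}(b), the $b_{jk}$ over pairs in a nonempty set $A$ sum to at most $|A|-1$. Lemma~\ref{lem:var} then bounds the second moment of each error term by $n^{-1+2t}\le1/R$. From now on assume
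\[
\eta:=2(1-\alpha)z-1>0 .
\]

\subsection{Removing the Arrays That Can Be Learned}

Suppose a factor $j$ has $b_{jk}\le\nu_j-\rho$ for every other remaining factor $k$. Define the seminorm
\[
\|G\|_\square=\E\max_{(u_k)}\Big|\E\Big(KG\prod_{k\ne j}u_k\ \Big|\ \text{digits outside }B_j\Big)\Big|,
\]
where the digits are uniform and $u_k$ ranges over sign functions of $B_j\cap B_k$. The number of choices has logarithm $\lesssim N_j/R$. Hoeffding's inequality, a union bound and Jensen's inequality give $\E\|\hat F_j-F_j\|_\square^2\lesssim1/R$.

Let $\tilde F_j$ be an array closest to $\hat F_j$ in this seminorm. By multilinearity, replacing $F_j$ by $\tilde F_j$ changes $\Psi$ by at most $\|\tilde F_j-F_j\|_\square\le2\|\hat F_j-F_j\|_\square$. Condition on sample $j$, absorb $\tilde F_j$ into $K$, and repeat.

If nothing remains, we are done. Otherwise every remaining $j$ has a remaining partner $k$ with $b_{jk}>\nu_j-\rho$.

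\subsection{Arranging the Remaining Arrays}

We label the remaining factors as a hub $0$ and leaves $1,\dots,q$, and choose $p\in\{1,2\}$. The leaves $j>p$ will be compressed. We arrange that, for every set $A$ of leaves,
\begin{equation}\label{eq:V}
\sum_{j\in A}b_{0j}+(b_{12}-b_{012})\,1(p=2,\ \{1,2\}\subseteq A)\le\nu_0^*+\sum_{j\in A}\nu_j^* .
\end{equation}
Whenever the indicator is zero, this is Lemma~\ref{lem:scale}(a).

If $q=1$, take $p=1$. If $q=2$, take $p=2$ when \eqref{eq:V} permits it. Otherwise Lemma~\ref{lem:scale}(a) reverses one of the inequalities \eqref{eq:side}. We then take $p=1$ and choose the labels so that
\begin{equation}\label{eq:three}
b_{12}\le b_{02},\qquad b_{02}+b_{12}\le2\nu_2^*\le2\nu_2-2\rho .
\end{equation}

Let $q\ge3$. Take the hub from Lemma~\ref{lem:scale}(c), so that
\begin{equation}\label{eq:heavy}
b_{0j}>\nu_j-\rho\quad\text{and}\quad\nu_j>\nu_0\qquad(1\le j\le q).
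\end{equation}
We claim that we can also ensure
\begin{equation}\label{eq:C}
b_{0j}+b_{ij}\le2\nu_j-4\rho\qquad(1\le i<j,\ j>p).
\end{equation}
Start with the order $z_1\ge\dots\ge z_q$.

\emph{Case $\alpha\le1/4$.} Here $2\nu_j^*\le2\nu_j-4\rho$. For $j\ge3$ we have $z_0+z_i+2z_j\le z$, so Lemma~\ref{lem:scale}(b) gives $b_{0j}+b_{ij}\le2(1-\alpha)z\le2\nu_j^*$. If $b_{0j}+b_{12}\le2\nu_j^*$ for some $j\in\{1,2\}$, relabel that leaf as $2$ and take $p=1$. Otherwise all three inequalities \eqref{eq:side} hold strictly with $\nu^*$, the one for the hub by \eqref{eq:heavy}. Lemma~\ref{lem:scale}(a) then gives \eqref{eq:V} with $p=2$.

\emph{Case $\alpha>1/4$.} Take $p=1$. Apply \eqref{eq:heavy} and Lemma~\ref{lem:scale}(b) to leaf $3$. Since $z_0+z_3\le z-2z_2$, this gives
\[
4(1-\alpha)z_2-2\alpha z_3\le\eta+\rho .
\]
For $1\le i<j$, Lemma~\ref{lem:scale}(b) also gives
\begin{align*}
b_{0j}+b_{ij}+4\alpha z_j
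&\le1+\eta+2(1+\alpha)z_2-2(1-\alpha)z_3\\
&\le1+\eta+4\alpha\{4(1-\alpha)z_2-2\alpha z_3\}\ \le\ 1+\eta+4\alpha(\eta+\rho).
\end{align*}
The middle inequality is linear in $z_3$ and holds at $z_3=0$ and $z_3=z_2$. So \eqref{eq:C} follows if
\[
(1+4\alpha)\eta+4(1+\alpha)\rho\le1 .
\]
This condition is linear in $z$, so we check the two endpoints. At $z=1$ it reads $(1+4\alpha)(1-2\alpha)\le1$, which holds for $\alpha\ge1/4$. At $\eta=0$ we have $\rho=\alpha(1-2\alpha)/(1-\alpha)$, and it reads
\[
1-5\alpha+4\alpha^2+8\alpha^3=8\alpha(\alpha-\tfrac38)^2+(10\alpha^2-\tfrac{49}8\alpha+1)\ge0 .
\]
The last quadratic has negative discriminant. This proves the claim.

Together, \eqref{eq:heavy} and \eqref{eq:C} imply
\begin{equation}\label{eq:light}
b_{ij}\le\nu_j-3\rho\qquad(1\le i<j,\ j>p).
\end{equation}

\subsection{Pilot Data and Decoupling}

Randomly round each $W$ to the two endpoints of its range. This preserves \eqref{eq:array} and makes the sample space finite. The estimators with values in $[-1,1]$ then form a compact convex set, on which the risk is convex and continuous. By the minimax theorem \cite{sion}, the minimax risk is the supremum of the Bayes risks over finitely supported priors.

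Fix such a prior, and let $\vartheta$ be the random parameter. Expectations now include $\vartheta$. We reserve half of each sample for the final estimator and build pilot data from the rest.

Consider a compressed leaf $F=F_j$, and write $N=N_j$ and $Q=n^{b_{0j}}$. Its argument is $(x,y)$, where $y$ takes the $Q$ values of the digits shared with the hub. For $0\le r\le\log_2n$, put
\[
M_r=4^rQ,\qquad \sigma_r^2=M_r\log^4n/N .
\]
A \emph{batch} is a Poisson number of observations with mean $\mu_r=C'n/(4^r\log^4n)$, where $C'$ is a large constant. A \emph{unit} of scale $r$ consists of a uniform $y$, together with the observations having that $y$ in $\lceil C'\log n\rceil$ fresh batches.

Let $\|\phi\|\le1$ and $v=\langle F(\cdot,y),\phi\rangle$. In each batch, $(Q/\mu_r)\sum W\phi(x)$ is unbiased for $v$ and has variance at most $\sigma_r^2$. Let $\hat v_1,\hat v_2$ be the first two such estimates, and let $\hat v_0$ be the median of the others. They are independent given $(\vartheta,y)$. Also $\PP(|\hat v_0-v|>2\sigma_r)\le n^{-C''}$, where $C''$ can be made as large as we like.

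The restrictions of a Poisson batch to different $y$ are independent, so one batch can serve one unit for every $y$. With probability $1-O(1/n)$, no $y$ is drawn more than $C4^r\log n$ times among $M_r$ units, and all scales together use $O(n/\log n)$ observations. We may therefore argue with $M_r$ conditionally independent units at each scale. The exceptional event adds $O(1/n)$ to the risk of an estimator clipped to $[-1,1]$.

The pilot data $\DD$ contain, for each compressed leaf and each scale, a number of units drawn uniformly from $\{0,\dots,M_r-1\}$. These numbers are independent.

\begin{lemma}[Decoupling]\label{lem:dec}
Let $\omega$ be auxiliary randomness independent of $\vartheta$ and the data. Let $Z$ be a function of $(\vartheta,\omega)$ with at most $e^H$ values, where $H\ge1$. Let $\phi$ be determined by $(Z,\omega,\DD)$, with $\|\phi(\cdot,y)\|\le1$ for all $y$. Draw $F'$ from the posterior of $F$, independently of $(\vartheta,\omega)$ given $\DD$. For an independent uniform $y$, put $v=\langle F(\cdot,y),\phi(\cdot,y)\rangle$, and define $v'$ with $F'$ in place of $F$. Then
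\[
\E v^2\lessapprox\E v'^2+(H+\sqrt{HQ})/N .
\]
\end{lemma}
\begin{proof}
Let $U$ be the next unit of scale $r$. The number already seen is uniform, so the chain rule gives $I(Z;U\mid\DD,\omega)\le H/M_r$. This mutual information is the Kullback--Leibler divergence between the laws of $(\DD,\omega,Z,U)$ and $(\DD,\omega,Z,U')$, where $U'$ is generated from an independent posterior draw. It dominates the squared Hellinger distance. By Cauchy--Schwarz, any statistic $S$ and its primed version satisfy
\begin{equation}\label{eq:hel}
|\E S-\E S'|^2\le2(H/M_r)(\E S^2+\E S'^2).
\end{equation}

First take $S=1(|\hat v_0|>3\sigma_r)$. Then $\E S\le3\E S'+2H/M_r$, so
\[
\PP(|v|>5\sigma_r)\lesssim\PP(|v'|>\sigma_r)+H/M_r .
\]
Multiply by $\sigma_r^2$ and sum over $r$. Since $|v|\le1$, we obtain $\E\{v^21(|v|>5\sigma_0)\}\lessapprox\E v'^2+H/N$.

Next take $r=0$ and $S=\hat v_1\hat v_21(|\hat v_0|\le7\sigma_0)$. Conditional independence gives
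\[
\E S\ge\tfrac12\E\{v^21(|v|\le5\sigma_0)\},\qquad \E S'\le\E v'^2,\qquad \E S^2+\E S'^2\lesssim\sigma_0^4 .
\]
For the last bound, note that the indicator has probability at most $n^{-C''}\le\sigma_0^4$ when $|v|>9\sigma_0$. Now \eqref{eq:hel} gives $|\E S-\E S'|\lesssim\sigma_0^2\sqrt{H/Q}\lessapprox\sqrt{HQ}/N$. Adding the two ranges of $|v|$ proves the lemma.
\end{proof}

\subsection{Nested Projections and Their Bias}

Now let $y$ denote all the digits in $B_0$, and let $x$ denote the other digits of the remaining arrays. Average $K$ over any further digits. Inner products, norms and operators refer to $L_2(x)$ for fixed $y$.

For $l>p$, take $F_l'$ from independent posterior draws. For $j>p$, consider the positive semidefinite kernel
\[
\Gamma_j(x,x')=\prod_{l\ge j}\E\{F_l'(x,y)F_l'(x',y)\mid\DD\}.
\]
Let $\Pi_j$ project onto its eigenspaces with eigenvalues above $1/R$. Since $\Pi_j\preceq R\Gamma_j$, the kernel $\pi_j$ of this projection satisfies
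\begin{equation}\label{eq:lev}
\int\pi_j(x,x')^2\,dx'=\pi_j(x,x)\le R\qquad\text{for all }x .
\end{equation}
Define
\[
w_p=K\prod_{j=1}^pF_j,\qquad w_j=F_j\,\Pi_jw_{j-1}\quad(j>p),\qquad \Psi_\Pi=\int F_0w_q .
\]
Then $\|w_j\|\le1$, and $\Psi_\Pi$ is multilinear in the arrays. Our estimator is $\Psi_\Pi$ evaluated at the histograms from the reserved half-samples, clipped to $[-1,1]$.

For $j>p$ and $j-1\le k\le q$, put
\[
e_{j,k}=\Big\langle\prod_{l=j}^{k}F_l\prod_{l>k}F_l',\ (I-\Pi_j)w_{j-1}\Big\rangle ,
\]
with $y$ uniform. Telescoping gives $\E(\Psi-\Psi_\Pi)^2\lesssim\sum_j\E e_{j,q}^2$. Given $\DD$, the posterior draws are independent of $w_{j-1}$, so $\E e_{j,j-1}^2\le1/R$ by the choice of $\Pi_j$. It remains to replace the posterior draws by the true arrays.

\emph{Suppose $q\ge3$.} Fix $k\ge j$, and place the digits of $y$ outside $B_k$ in $\omega$. The draws $F_l'$ for $l>k$ can be written as functions of $(\DD,\omega)$. We have $e_{j,k}=\langle F_k,\phi\rangle$ and $e_{j,k-1}=\langle F_k',\phi\rangle$, where $\phi$ is the average of
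\[
\prod_{l=j}^{k-1}F_l\prod_{l>k}F_l'\cdot(I-\Pi_j)w_{j-1}
\]
over the digits of $x$ outside $B_k$. Clearly $\|\phi\|\le1$.

Put $M=\lceil R^2\rceil$. Keeping the kernels $\pi_i$ fixed, approximate $\phi$ in four steps.
\begin{enumerate}
\item Round each leaf $F_i$, $i<k$, to a multiple of $1/n$. This changes $\phi$ by $O(1/n)$.
\item Replace each $\Pi_iw$ by $M^{-1}\sum_{r\le M}\pi_i(\cdot,x_r)w(x_r)$, using fresh uniform points for each $i$. By \eqref{eq:lev}, the mean squared $L_2$ error is at most $R\|w\|^2/M$.
\item Replace the final average by an average over $M$ fresh uniform values of the digits outside $B_k$.
\item Project the result onto the unit ball.
\end{enumerate}
Include all the sampled points in $\omega$. The exact operations are contractions, so induction over the layers shows that the result $\tilde\phi$ satisfies $\E\|\tilde\phi-\phi\|^2\lesssim1/R$.

Given $(\DD,\omega)$, the function $\tilde\phi$ depends on each leaf $F_i$, $i<k$, only at $O(M)$ settings of the digits outside $B_k$. That makes $O(Mn^{b_{ik}})$ rounded values, at locations determined by $\omega$. Hence Lemma~\ref{lem:dec} applies with
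\[
H\lessapprox R^2\max_{1\le i<k}n^{b_{ik}} .
\]
By \eqref{eq:C} and \eqref{eq:light}, $(H+\sqrt{HQ})/N_k\lessapprox1/R$. Therefore $\E e_{j,k}^2\lessapprox\E e_{j,k-1}^2+1/R$. Induction on $k$ gives $\E e_{j,q}^2\lessapprox1/R$.

\emph{Suppose $q=2$ and $p=1$.} Here $\Gamma_2$ involves only digits in $B_2$, so $(I-\Pi_2)F_2$ is a function of those digits. Place all the other digits in $\omega$, and view $\Pi_2$ as acting on functions of the digits in $B_2\setminus B_0$. Let $\phi=(I-\Pi_2)(KF_1)$ with $\omega$ fixed and $F_1$ rounded as above.

Jensen's inequality gives $\E e_{2,2}^2\lesssim\E v^2+n^{-2}$, and the choice of $\Pi_2$ gives $\E v'^2\le1/R$. Lemma~\ref{lem:dec} applies with $H\lessapprox n^{b_{12}}$. Its error term is $\lessapprox1/R$ by \eqref{eq:three}.

In all cases, then, $\E(\Psi-\Psi_\Pi)^2\lessapprox1/R$.

\subsection{Variance}

Condition on $(\vartheta,\DD)$ and expand the estimator in the errors $\hat F_j-F_j$. Consider a term in which the leaves carrying an error form the set $A$. Let $j_1<\dots<j_r$ be the compressed leaves in $A$, and give each its own independent copy $x^1,\dots,x^r$ of $x$. The uncompressed leaves use a further copy $x^0$.

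The term then has the form in Lemma~\ref{lem:var}. Up to factors bounded by one, its weight is
\[
G=S_1(x^1,x^0)\cdots S_r(x^r,x^{r-1})\,w(x^r).
\]
Here $\|w\|\le1$, and $S_i$ is the kernel of $\Pi_{j_i}T_i$ for a contraction $T_i$. By \eqref{eq:lev}, $\int S_i(x^i,x^{i-1})^2dx^{i-1}\le R$. Integrating over $x^0,x^1,\dots$ in turn gives $\|G\|^2\le R^r$.

If the hub also carries an error, the overlap exponent in Lemma~\ref{lem:var} is the left side of \eqref{eq:V}. The second moment is therefore
\begin{equation}\label{eq:hub}
\lesssim R^{|A|}n^{-(|A|+1)\Delta}\le1/R .
\end{equation}

If the hub carries no error, there are three possibilities.
\begin{itemize}
\item $A=\{j\}$. If $j\le p$ or $j=q$, the term is a linear functional of $\hat F_j-F_j$ with norm at most one. Its second moment is $\lesssim1/N_j\le1/R$. Otherwise $q\ge3$, and the bound is $R/N_j\le1/R$ by \eqref{eq:light}.
\item $A=\{1,2\}$. The bound is $Rn^{b_{12}-\nu_1-\nu_2}\le Rn^{-2\Delta}\le1/R$, by Lemma~\ref{lem:scale}(a).
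\item $A$ contains leaves $i<j$ with $j\ge3$. Relative to \eqref{eq:hub}, the bound is multiplied by $N_02^{-|B_0\cap\bigcup_AB_l|}\le n^{\nu_0-(b_{0i}+b_{0j}-b_{ij})}$. This is at most one by \eqref{eq:heavy} and \eqref{eq:light}.
\end{itemize}
Thus every prior has Bayes risk $\lessapprox1/R$, which proves the theorem. \qed

\section{Proof of the Upper Bound in Theorem~\ref{thm:main}}

\paragraph{Unknown designs.}
We expand the reciprocal design density as in \cite{robins08}. For an unknown $g_j$, use half of study $j$ to form a histogram with a small power of $n$ cells. Let $\hat g_j$ be an admissible design density nearly closest to it in supremum norm. For some $c>0$, we have $\|\hat g_j-g_j\|_\infty\lesssim n^{-c}$ with probability $1-O(1/n)$. For a known design let $\hat g_j=g_j$.

Put $u_j=g_j/\hat g_j$ and fix an integer $M\ge1/c$. Since $u\sum_{r=0}^M(1-u)^r=1-(1-u)^{M+1}$, on the event above
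\[
\theta_a=\int\prod_{j=1}^m\Big\{f_ju_j\sum_{r=0}^M(1-u_j)^r\Big\}+O(1/n).
\]
The integral is a fixed linear combination of integrals of products. Each product contains the functions $f_ju_j$ and copies of those $u_j$ that come from unknown designs. These have smoothness $s_j$ and $\gamma_j$ respectively, with bounded H\"older norms. By Lemma~\ref{lem:min}, each resulting list has exponent at least $\alpha$.

Condition on the $\hat g_j$, and give each factor $f$ its own fold of the unused data. The folds have size proportional to $n$, which we again call $n$. Each fold has a bounded observable weight $Y^*$ with $\E\{Y^*\phi(X)\}=\int f\phi$. Namely, $Y^*=Y/\hat g_m$ for the outcome factor and $Y^*=1/\hat g_j$ otherwise.

\paragraph{Wavelet expansion.}
Use tensor products of Alpert's piecewise polynomial wavelets \cite{alpert}, of degree above all the smoothness exponents. They give the expansion
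\[
f=\sum_{L\ge0}\sum_vc_{Lv}\,e_{Lv},
\]
with boundedly many $v$ at each level. Here $e_{Lv}$ is known and uniformly bounded, and $c_{Lv}(x)$ is the average of $fe_{Lv}$ over the dyadic cube of side $2^{-L}$ containing $x$. For $L\ge1$, the function $e_{Lv}$ annihilates polynomials of that degree on each cube. So $|c_{Lv}|\le C2^{-sL}$ when $f$ is $s$-smooth.

The normalized coefficient $c_{Lv}/(C2^{-sL})$ is an array. It satisfies \eqref{eq:array}, with $J$ the cube containing $X$ and $W=Y^*e_{Lv}(X)/(C2^{-sL})$.

Expand each product. A term of cost $t$ equals $Cn^{-t}\int K\prod F_j$, where $K$ is a normalized product of wavelets. As on a sparse grid \cite{smolyak}, discard the terms with $t>\alpha$. Their total is $\lessapprox n^{-\alpha}$. There are polylogarithmically many other terms, and Theorem~\ref{thm:array} estimates each with root mean squared error $\lessapprox n^{-t}n^{-(\alpha-t)}=n^{-\alpha}$. Add the estimates and clip the sum to $[0,1]$. Failure of the design estimates adds $O(1/n)$ to the mean squared error. \qed

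\section{Proofs of Corollaries~\ref{cor:pair} and~\ref{cor:surveys}}

Since $P_j\subseteq E_j$ and $\gamma_j\ge s_j$, every pair of factors satisfies $b_{jk}\le\kappa(s_j\ell_j+s_k\ell_k)$. Suppose a system with $r$ factors holds at cost $t$. Then \eqref{eq:star} or \eqref{eq:brace} gives $(r-1)\kappa t\ge r-2t$, so $t\ge1/\max(\kappa,2)$. A pair attaining $\kappa$, at equal levels, satisfies \eqref{eq:star} at cost $2/(\kappa+2)$. This proves Corollary~\ref{cor:pair}.

In Corollary~\ref{cor:surveys} the surveys do not overlap. By Lemma~\ref{lem:min}, only stars whose hub is the outcome regression need be considered. With $r$ leaves and cost $t$, the sum $\sum b_{hj}$ is largest at equal levels, where it equals $rDt/(\beta+rs)$. Solving $rDt/(\beta+rs)=r+1-2t$ gives the formula. At $s=0$ its terms decrease strictly in $r$ when $\beta<D/2$. The last claim follows by continuity. \qed

\end{document}
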